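# The Cost of Functional and Source-Preserving Parent Divorcing in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Parent divorcing replaces a node that has many parents by a network of nodes that have few. Rosenkrantz, Marathe, Qiu and Ravi formalized its correctness through embeddings. They considered two restrictions: the added nodes are deterministic, and the source nodes remain sources. We ask whether these restrictions can make junction tree inference more expensive, and we show that each one alone can. For every $\varepsilon>0$, we construct networks with $n$ Boolean sources and one sink that embed in hidden Markov models with polynomially many states. Under either restriction, every embedding of these networks needs a junction tree table with at least $2^{n^{1/3-\varepsilon}}$ entries. When sources are preserved, the bound holds even if every conditional probability of the sink may be wrong by $1/3$. Conversely, for networks of this shape, an embedding with polynomial-size tables always yields one that obeys both restrictions and has tables of size $2^{O((n\log n)^{2/3})}$.

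## 1 Introduction and Motivation

A **Bayesian network** (BN) specifies a joint distribution by a directed acyclic graph with a **conditional probability table** (CPT) at each node. A CPT grows exponentially with the number of parents. **Parent divorcing** [17] counters this growth by routing the influence of the parents through added nodes.

Rosenkrantz, Marathe, Qiu and Ravi [18] gave a correctness condition for such transformations. A BN is **embedded** in a larger one if each of its configurations has an extension with the same probability. This preserves both probabilities of observations and most probable explanations. Two further conditions occur in their work. Their treewidth-preserving algorithm produces a **functional** embedding, in which each added node is determined by its parents. All their lower bounds assume that the source nodes are unchanged.

Inference needs neither condition. An embedding may first generate a hidden explanation of a node's value and then generate the node's former parents from that explanation. This raises the following question.

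*If a BN has an embedding with a small junction tree, must it have one that is functional, or one that preserves its sources?*

We study the basic case of divorcing, a **star** consisting of $n$ sources and their common child. The **cost** of a BN is the size of the largest table in its best junction tree.

**Our contributions.**

1. **Each restriction can raise the cost exponentially:** For every $\varepsilon>0$ and infinitely many $n$, we construct (Section 4) a star that embeds in a hidden Markov model of cost $n^{O(1)}$. We prove (Section 5) that all its functional embeddings, and all its source-preserving embeddings, cost at least $2^{n^{1/3-\varepsilon}}$. There is no assumption on the number, indegrees or domains of the added nodes.

2. **Approximation does not help:** For networks that preserve the sources, the bound allows arbitrary hidden randomness and additive error $1/3$ in the CPT of the sink (Theorem 5.3).

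3. **A limit on the gap:** For every star, with an arbitrary stochastic CPT, we convert (Section 3) an embedding of cost $K$ into a functional, source-preserving embedding of cost $2^{O((n\log (nK))^{2/3})}$.

4. **A separation in treewidth:** Among Boolean BNs of indegree at most two, either restriction can raise the required treewidth from $O(\log n)$ to $\Omega(n^{1/3-\varepsilon})$ (Corollary 5.4).

## 2 Preliminaries

### 2.1 Bayesian Networks and Embeddings

We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. A **configuration** assigns a value to every node. It is **viable** if its probability is positive.

**Definition 2.1** ([18])**.** *A BN $G$ is **embedded** in a BN $G'$ if each node of $G$ is a node of $G'$ with the same domain, and each configuration of $G$ has an extension of equal probability in $G'$. The embedding is **functional** if the value of each added node is determined by the values of its parents.*

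We call an embedding **source-preserving** if every source of $G$ is a source of $G'$. Additional sources are allowed.

**Lemma 2.2** ([18, Lemma 2.3])**.** *Under an embedding, a viable configuration of $G$ has exactly one viable extension, and this extension has the same probability. Other configurations of $G$ have no viable extension.*

A **star** has Boolean sources $x_1,\dots,x_n$, where $n\ge2$, and a Boolean sink $y$ with these parents. Each source takes both values with positive probability. For a Boolean function $f$, let $G_f$ be the star with uniform sources and $y=f(x)$.

### 2.2 Junction Trees

A **junction tree** of a BN is a tree decomposition in which each node lies in some bag together with all its parents. The **table size** of a bag is the product of the domain sizes of its nodes. The **cost** of the BN is the minimum, over junction trees, of the largest table size.

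By adding leaves and duplicating bags, we may assume that the tree is rooted and binary, and that each node $v$ has its own leaf, whose bag consists of $v$ and its parents. The **separator** of a tree edge is the intersection of its two bags. If all tables have size at most $K$, a separator has at most $K$ joint values.

**Lemma 2.3.** *Suppose a rooted binary tree has $s$ marked leaves, and let $1\le t\le s$. One can delete at most $2t$ edges so that each component has at most $s/t$ marked leaves. With $O(t)$ deletions, one can also ensure that each component is incident with at most three deleted edges.*

**Proof:** While the root's component has more than $s/t$ marked leaves, choose a lowest vertex in it whose remaining subtree has more than $s/(2t)$. That subtree has at most $s/t$ marked leaves, so the vertex is not the root. Delete the edge above it. This happens at most $2t$ times.

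For the second statement, consider the smallest subtree containing the deleted edges. It has $O(t)$ vertices of degree three. Delete all edges at these vertices. Each such vertex becomes a component, and every other component is incident with at most two deleted edges. ■

### 2.3 Related Work

The lower bounds in [18] concern domain size and the number of added nodes. Their exponential bounds use a star that is expensive under every embedding (Corollary 3.3), so that star does not give the separation we seek.

A functional, source-preserving embedding of $G_f$ is essentially a circuit for $f$, which connects our question to circuit treewidth [7]. Circuits of treewidth $t$ compile into unambiguous structured representations of width $2^{O(t)}$ [2, 8]. Our results show that the converse fails exponentially, even when both $f$ and $\neg f$ have such representations.

Two recent kinds of separation do not imply this. The hidden weighted bit function is hard for tree decision diagrams [8] but has low rank [10]. However, it has a functional embedding of polynomial cost, which first counts the ones and then looks up a bit. Lower bounds for negating unambiguous representations [20] do not apply either, because an embedding represents both values of the sink.

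The usual method for width lower bounds applies two-party communication complexity to one balanced edge of the decomposition (see, e.g., [16]). If $G_f$ has an embedding of cost $K$, then across each edge of its junction tree, $f$ has a protocol with $O(\log^2K)$ bits by the theorem of Aho, Ullman and Yannakakis [1]. The separations between communication and partition number [4, 5, 12, 13] can therefore give only quasi-polynomial gaps in cost by this method. To our knowledge, no larger gap was known.

We borrow several ideas. The pointer boards of Section 4, and their conjunction, come from Göös, Pitassi and Watson [13] (see also [12]). Tree-shaped pointers come from Ambainis et al. [3]. Iterated composition was used to amplify gaps for subcube partitions in [14, 19]. Using part of the input to adapt to an unknown partition is in the spirit of Lam and Ruzzo [15]. The elimination protocol in Section 3 follows the approach of [1] and its multiparty analogue [11]. The main new ingredient is the notion of *transversal certificates* (Section 4.1), which we combine with cutting many junction tree edges at once.

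### 2.4 Query and Communication Complexity

Let $R_\delta(F)$ be the randomized query complexity of a Boolean function $F$ with error $\delta$. A string over $\{0,1,*\}$ is **sabotaged** if it has completions with both values of $F$. The **sabotage complexity** $RS(F)$ is the least worst-case expected number of queries with which a randomized algorithm finds a $*$ in a sabotaged string. Let $F^d$ denote the $d$-fold block composition of $F$ with itself, and let $\mathrm{IP}_b$ be the inner product of two $b$-bit strings modulo 2.

**Theorem 2.4** (Ben-David and Kothari [6, Theorems 12 and 19])**.** *For $\delta<1/2$, we have $R_\delta(F^d)\ge(1-2\delta)RS(F)^d$.*

**Theorem 2.5** (Chattopadhyay et al. [9, Theorem 1.2], for inner product)**.** *There is a constant $c_0$ with the following property. Let $F$ have $N$ variables, and let $b\ge c_0\log N$. Suppose Alice holds $\alpha_1,\dots,\alpha_N\in\{0,1\}^b$ and Bob holds $\alpha'_1,\dots,\alpha'_N\in\{0,1\}^b$. Computing $F(\mathrm{IP}_b(\alpha_1,\alpha'_1),\dots,\mathrm{IP}_b(\alpha_N,\alpha'_N))$ with error $1/3$ requires $\Omega(b\,(R_\delta(F)-O(1)))$ bits of communication, where $\delta=1/3+2^{-b/16}$.*

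## 3 Making an Embedding Functional and Source-Preserving

We first describe the structure that an embedding forces on a CPT. Let a star $G$ be embedded in a BN $G'$ of cost $K$, and put $p_\gamma(x)=\Pr\{y=\gamma\mid x\}$.

Delete $M-1$ edges from an optimal junction tree of $G'$. Let $X_i$ be the set of sources of $G$ whose leaves lie in component $i$, and let $x^i$ be the restriction of $x$ to $X_i$. A **box** is a set $S_1\times\dots\times S_M$, where the **side** $S_i$ is a set of assignments to $X_i$.

**Lemma 3.1.** *The set $\{0,1\}^n$ has a partition into at most $(K^{M-1}+1)^2$ boxes with the following properties.*

1. *If component $i$ is incident with $e_i$ deleted edges, at most $(K^{e_i}+1)^2$ sets occur as the $i$th side.*
2. *On each box, $p_1(x)$ depends on at most one of $x^1,\dots,x^M$.*

**Proof:** Let $B$ be the union of the separators of the deleted edges, and let $B_i$ be the union of those incident with component $i$. A node that occurs in component $i$ but is not in $B_i$ occurs in no other component. Group the CPTs of $G'$ by the components containing their leaves, impose the values of $x$ and $y$ at their leaves, and sum out the nodes outside $B$. Dividing the $i$th factor by $\Pr_G\{x^i\}$ gives

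$$\Pr\nolimits_{G'}\{x,\ y=\gamma,\ B=\tau\}=\Pr\nolimits_G\{x\}\prod_{i=1}^M u_i^\gamma(x^i,\tau).$$

Here $u_i^\gamma\ge0$ depends on $\tau$ only through $B_i$.

By Lemma 2.2, if $p_\gamma(x)>0$, exactly one $\tau$ makes the product nonzero, and the product then equals $p_\gamma(x)$. Call this assignment $\tau_\gamma(x)$. If $p_\gamma(x)=0$, there is no such $\tau$, and we set $\tau_\gamma(x)=\bot$. Partition the inputs according to $(\tau_0(x),\tau_1(x))$, and consider a nonempty class $(\tau_0,\tau_1)$.

**Case 1: $\tau_{1-\gamma}=\bot$ for some $\gamma$.** The class consists of the inputs with $\prod_i u_i^\gamma(x^i,\tau_\gamma)=1$. This product never exceeds 1. The class is therefore the box whose $i$th side is the set of maximizers of $u_i^\gamma(\cdot,\tau_\gamma)$. On this box, $p_1$ is constant.

**Case 2: neither entry is $\bot$.** The class is the box whose $i$th side is the set on which both coordinates of

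$$v_i(x^i)=\big(u_i^0(x^i,\tau_0),\,u_i^1(x^i,\tau_1)\big)$$

are positive. Suppose that $v_i$ and $v_j$, with $i\ne j$, are both nonconstant on their sides. Take two distinct values of $v_i$ as the rows of a matrix $A$, and two distinct values of $v_j$ as the rows of $A'$. Fix the other parts of the input within the box. The identity $p_0+p_1=1$ gives

$$A\,D\,A'^{\mathsf T}=\begin{pmatrix}1&1\\1&1\end{pmatrix}$$

for a positive diagonal matrix $D$. Hence one of the two matrices, say $A$, has proportional rows. The rows on the right are proportional by the same factor, so that factor is 1. This contradicts the choice of distinct rows and proves Part 2.

In both cases, the $i$th side is determined by the restrictions of $\tau_0$ and $\tau_1$ to $B_i$. The two counts follow. ■

**Theorem 3.2.** *Suppose a star with $n$ sources has an embedding of cost $K$. Then it has a functional embedding with exactly the same sources, indegree at most two, and cost $2^{O((n\log(nK))^{2/3})}$.*

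**Proof:** Put $\lambda=\log(nK)$. If $\lambda^2>n$, use a chain of functional nodes that collects the sources one at a time. Its cost $2^{O(n)}$ is within the bound.

Otherwise let $t=\lceil(n/\lambda^2)^{1/3}\rceil$. Apply the second statement of Lemma 2.3 to the leaves of the $n$ sources, and then apply Lemma 3.1. We obtain $M=O(t)$ parts of size at most $n/t$. There are $2^{O(t\lambda)}$ boxes, and $2^{O(\lambda)}$ possible sides for each part. Discard the empty parts, and give $x^i$ to player $i$.

The players find the box containing $x$ as follows. They maintain a common set $\mathcal A$ of candidate boxes, initially all boxes. For a possible $i$th side $S$, call $(i,S)$ **useful** if $x^i\in S$ and $S$ is disjoint from the $i$th sides of at least $|\mathcal A|/(2M)$ candidates. Player $i$ can test this alone.

The true box is disjoint from every other candidate in some coordinate. Thus, whenever $|\mathcal A|\ge2$, one of its sides gives a useful pair. In each round, the first useful pair is announced, and the candidates that it excludes are removed. The true box is never removed, and after $O(t^2\lambda)$ rounds it is the only candidate.

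Arrange the players in a row. A round consists of a forward sweep that finds the first useful pair and a backward sweep that distributes it. Each message has $O(\lambda)$ bits. Pad the protocol to a fixed number of rounds. At the end, the player whose input determines $p_1$ on the true box forwards that input to the last player. Each link carries $O(t^2\lambda^2+n/t)$ bits in total.

We now turn the protocol into a BN. Each player has a chain of functional state nodes, each of which appends one source or one received message to the previous state. Each message is a functional node whose only parent is the sender's current state. The only parent of $y$ is the final state of the last player, which determines the correct CPT row. The sources keep their distributions. This is a functional embedding of indegree at most two with the same sources.

For a junction tree, use a path with one run of bags for each player. Each bag of player $i$ contains $X_i$, all messages sent or received by that player, and two consecutive states. Add $y$ to the last bag. The logarithm of every table size is

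$$O(t^2\lambda^2+n/t)=O((n\lambda)^{2/3}).\qquad■$$

**Corollary 3.3.** *If the $2^n$ rows of the sink's CPT are distinct, every embedding of the star has cost at least $2^{n/6}-1$.*

**Proof:** Delete one edge that leaves at most $2n/3$ source leaves on each side. By Lemma 3.1, the CPT has at most $(K+1)^2\,2^{2n/3}$ distinct rows. ■

Corollary 3.3 covers the star in [18, Theorems 6.1 and 6.6]. It also covers noisy-OR gates whose inhibition probabilities have distinct subset products. The customary divorce of such a gate sums over several hidden explanations, so it is not an embedding.

## 4 A Star That Embeds in a Hidden Markov Model

### 4.1 Transversal Certificates

**Definition 4.1.** *Let the variables of a Boolean function $F$ be divided into $P$ **sites** with $q$ variables each. We say that $F$ has **transversal certificates** if there is a set of partial assignments such that (a) every input is consistent with exactly one of them, (b) each determines the value of $F$, and (c) each fixes at most one variable per site.*

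For example, take three sites $\{v_p,v'_p\}$, with indices modulo 3. Output 0 if $v_1=v_2=v_3$. Otherwise exactly one $p$ has $(v_p,v_{p+1})=(1,0)$, and we output $v'_{p+2}$. Each of the eight resulting certificates fixes one variable per site, although a decision tree needs four queries.

Composition preserves property (c), while it multiplies the number of queries needed per site. We now construct a function for which this number is close to the cube root of the number of variables.

Let $h\ge3$ and $k=2^h-1$, and let $\mathcal T$ be the complete binary tree with $k$ nodes. A **board** is a $k\times k$ array of cells. Each cell holds $4h+2$ bits: an occupancy bit, a flag bit, and two pointers of $2h$ bits each. A **pattern** is a placement $\varphi$ of the nodes of $\mathcal T$ in cells, one per column, satisfying the following conditions.

1. Each cell $\varphi(v)$ is occupied, and its flag is 1 exactly when $v$ is the root.
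2. For each internal node $v$, the pointers in $\varphi(v)$ name the cells of its left and right children.
3. No other cell in the root's column is occupied.

The **footprint** of $\varphi$ consists of its image and the root's column. It has $2k-1$ cells, whose contents determine whether $\varphi$ is a pattern.

A board has at most one pattern. Indeed, a second pattern must use the only occupied cell in the first pattern's root column. The flag makes this cell its root, and the pointers then determine all its other cells.

Let $r=3h$. The function $F_h$ has one site $(c,j,\beta)$ for each cell $c$, copy $j\in[r]$ and bit position $\beta\in[4h+2]$. Each site has one variable for each **stage** $i\in[k]$. Thus

$$P=3h(4h+2)k^2,\qquad q=k.$$

To evaluate $F_h$, set a counter $j_c=1$ for every cell $c$. Then do the following for $i=1,\dots,k$.

1. Form a board whose cell $c$ contains the stage-$i$ variables of the sites $(c,j_c,\cdot)$.
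2. If the board has no pattern, **record** all its variables, output 0 and stop.
3. Otherwise, **record** the variables in the footprint, and increment $j_c$ for every cell $c$ in the footprint. If a counter now exceeds $r$, output 0 and stop.

If all stages are completed, output 1.

**Lemma 4.2.** *The function $F_h$ has transversal certificates.*

**Proof:** Let $\rho(z)$ consist of the variables recorded on input $z$, with their values. Suppose $z'$ is consistent with $\rho(z)$. Since a board has at most one pattern, induction on the stages shows that the runs on $z$ and $z'$ have the same counters, patterns and output. Hence $\rho(z')=\rho(z)$, which gives (a) and (b).

A variable at site $(c,j,\beta)$ is recorded only when $j_c=j$. Immediately afterwards, the run stops or $j_c$ increases. This gives (c). ■

### 4.2 The Star and Its Embedding

Fix $h$ and write $F=F_h$. We let $d$ grow, and hidden constants may now depend on $h$.

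Index the $N=(Pq)^d$ variables of $F^d$ as $z(u,a)$, with $u\in[P]^d$ and $a\in[q]^d$. For strings $u,a$ of equal length less than $d$, define

$$z(u,a)=F\big((z(up,aj))_{p\in[P],\,j\in[q]}\big).$$

The value at the pair of empty strings is $F^d(z)$.

Put $b=\lceil c_0\log N\rceil$ and $m=2bq^d$. Let $s$ be the least power of two that is at least $4m\ln(4m)$.

**Lemma 4.3.** *There are $2s$ maps $g_\sigma:[s]\to[m]$ with the following property. For every $S\subseteq[s]$ with $s/4\le|S|\le3s/4$, some $g_\sigma$ maps both $S$ and its complement onto $[m]$.*

**Proof:** A random map fails for a given $S$ with probability at most $2me^{-s/(4m)}\le1/2$. For $2s$ independent maps, the probability that all fail for some $S$ is at most $2^s2^{-2s}<1$. ■

The input of our function $f$ has one **block** for each $u\in[P]^d$. A block consists of a seed $\sigma$ of $1+\log s$ bits, followed by $s$ data bits. Decode the block into a string $w\in\{0,1\}^m$, where $w_j$ is the parity of the data bits in $g_\sigma^{-1}(j)$. Split $w$ into $q^d$ pairs $(\alpha_a,\alpha'_a)$ of $b$-bit strings, and put

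$$z(u,a)=\mathrm{IP}_b(\alpha_a,\alpha'_a).$$

Finally, let $f=F^d(z)$. The number of input bits is $n=P^d(s+1+\log s)$, so

$$N\le n=O(N\log^2N).\tag{1}$$

**Theorem 4.4.** *The star $G_f$ is embedded in a hidden Markov model with $O(n)$ nodes and domains of size $n^{O(1)}$. This BN has indegree at most one and cost $n^{O(1)}$.*

**Proof:** A **program** is a layered directed multigraph with one start vertex. Each input bit is read by one layer of edges, and the edges of that layer are labelled with values of the bit. Other layers read nothing. The vertices of the last layer carry outputs. The program **computes a function unambiguously** if every input is spelled by exactly one complete path, and this path ends at the correct output. The **width** is the largest number of vertices in a layer.

The function $F$ has at most $C=(2q+1)^P$ transversal certificates.

**Claim 4.1:** For $u,a$ of length $d-e$, a program of width at most $C^e\cdot2s\cdot4^b$ computes $z(u,a)$ unambiguously. It reads the blocks with prefix $u$ in lexicographic order, and its sequence of layers does not depend on $a$.

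**Proof of Claim 4.1:** For $e=0$, store the seed and maintain the $2b$ parities that form $\alpha_a$ and $\alpha'_a$.

For $e>0$, begin with one branch for each certificate $\rho$. This branch handles $p=1,\dots,P$ in order.

- If $\rho$ fixes variable $j$ of site $p$, run the program for $z(up,aj)$. In one further layer, join its final vertices that have the value prescribed by $\rho$ to a single vertex. The other final vertices are dead ends.
- If $\rho$ fixes no variable of site $p$, pass through the same layers with width one, allowing all inputs.

By property (c), these are the only cases. The branch ends with the value of $F$ determined by $\rho$. It has exactly one complete path for the given input if the values $z(up,aj)$ are consistent with $\rho$, and none otherwise. Property (a) gives unambiguity, and the width grows by a factor of at most $C$. □

Taking $e=d$ gives a program for $f$ with $O(n)$ layers and width $W=n^{O(1)}$. Delete all edges that lie on no complete path. There are exactly $2^n$ complete paths. Choose one uniformly, and let $H_i$ be its $i$th edge.

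The variables $H_i$ form a Markov chain: from any vertex, the next edge is chosen in proportion to its number of completions. Each has at most $2W^2$ values. Make every $x_j$ a deterministic child of the variable whose layer reads it, and make $y$ a deterministic child of the last variable.

Each configuration $(x,f(x))$ then has an extension of probability $2^{-n}$. All extensions of $(x,1-f(x))$ have probability zero. Thus $G_f$ is embedded in this BN. ■

## 5 Lower Bound Results

### 5.1 A Lower Bound for Queries

**Lemma 5.1.** $RS(F_h)\ge k^3/(128h)$.

**Proof:** For each stage $i$, independently choose a placement $\varphi_i$ by assigning the tree nodes to columns through a uniform bijection, and choosing their rows independently and uniformly. Fill in the bits that make $\varphi_i$ a pattern, and set all other bits to 0. Write this board in all $r$ copies for stage $i$. Call the resulting input $z$.

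Let $E$ be the event that no cell lies in $r$ or more of the $k$ footprints. A given cell lies in a given footprint with probability $(2k-1)/k^2<2/k$. Since $r=3h\ge9$, we have $r!\ge4^r$, and so

$$\Pr\{\neg E\}\le k^2\binom kr(2/k)^r\le k^22^{-r}\le1/k.$$

Choose a stage $i^*$ uniformly and independently. Obtain $z^*$ by replacing the flag of that stage's root cell with $*$ in all copies. If $E$ holds, then $z^*$ is sabotaged: replacing the stars by 1 gives output 1, and replacing them by 0 gives output 0.

Fix a deterministic decision tree that makes at most $T$ queries. Let $Z$ be the number of stages whose root cell it queries on $z$. Its runs on $z$ and $z^*$ agree until it finds a star. It therefore finds a star with probability at most $\mathbb E[Z]/k$.

To bound $\mathbb E[Z]$, we disclose extra information during the run on $z$. Initially, all tree nodes and columns of all stages are **closed**. A **hit** is a query to any copy of the occupied cell of a closed column. On a hit, we disclose the tree node $v$ in that cell and the placement of the entire subtree of $v$. These nodes and their columns become **open**.

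The disclosures, together with the knowledge of which queries were hits, determine all answers. Conditioned on this history, the closed nodes of each stage are assigned uniformly to its closed columns. Independently, the occupied row of each closed column is uniform among its unqueried rows.

**Claim 5.1:** The expected number of hits is at most $4T/k$.

**Proof of Claim 5.1:** A query to a column with fewer than $k/2$ previously queried cells is a hit with probability at most $2/k$. Over all stages, at most $2T/k$ columns ever have $k/2$ or more queried cells, and each yields at most one hit. □

Let $\Phi=\sum_i\min\{o_i,k/2\}$, where $o_i$ is the number of open nodes in stage $i$. A hit changes $\Phi$ only if more than $k/2$ nodes of its stage are closed. The node that is hit is uniform among those nodes, and the subtree sizes in $\mathcal T$ sum to at most $kh$. Hence each hit increases $\Phi$ by at most $2h$ in conditional expectation. At the end of the run, $\mathbb E[\Phi]\le8hT/k$.

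Querying a root cell opens its whole stage, so $Z\le2\Phi/k$. The probability of finding a star is therefore at most $16hT/k^3$.

Take $T=\lfloor k^3/(32h)\rfloor$. Conditioned on $E$, every deterministic algorithm needs more than $T$ queries with probability at least $1/2-1/k\ge1/4$. Its expected number of queries is thus at least $(T+1)/4\ge k^3/(128h)$. Averaging over the coins of a randomized algorithm completes the proof. ■

Consequently, as $h$ grows, $RS(F_h)/P=\Omega(k/h^3)$, whereas $Pq=O(k^3h^2)$. Given $0<\varepsilon<1/3$, we can therefore fix $h$ so that $F=F_h$ satisfies

$$RS(F)/P\ge(Pq)^{1/3-\varepsilon/2}.\tag{2}$$

From now on, $f$ is the function of Section 4.2 for this choice.

### 5.2 Lower Bounds for Functional and Source-Preserving Embeddings

We consider BNs $G'$ that contain the Boolean nodes $x_1,\dots,x_n,y$ and satisfy one of two conditions.

**(A)** The star $G_f$ is functionally embedded in $G'$. No assumption is made on sources.

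**(B)** Each $x_i$ is a source of $G'$. For every $x$, fixing these sources to $x$ gives $y=f(x)$ with probability at least $2/3$.

Every source-preserving embedding of $G_f$ satisfies (B).

**Lemma 5.2.** *Suppose $G'$ has cost $K$ and satisfies (A) or (B). Delete $\ell$ edges from an optimal junction tree, and give each component to Alice or Bob. Give each input bit to the player who holds its leaf. Then the players can compute $f$ with error at most $1/3$ using at most $2\ell\log K+2$ bits.*

**Proof:** Each node of $G'$ is owned by the player who holds its leaf. The owners assign values in topological order, and announce the value of every node that lies in the separator of a deleted edge.

If a parent and its child have different owners, the parent occurs in the leaves of both. It therefore lies in such a separator, so an owner always knows the parent values it needs. Since $\lceil\log D\rceil\le2\log D$ for every integer $D\ge1$, the announcements use at most $2\ell\log K$ bits.

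Under (B), the nodes $x_i$ receive their input values, and all other nodes are sampled from their CPTs. The owner of $y$ announces its value.

Under (A), the nodes $x_i$ receive their input values, $y$ receives 1, and each added node receives the value forced by its parents. This is the only extension of $(x,1)$ that can be viable. By Lemma 2.2, it is viable exactly when $f(x)=1$. Each player announces whether all the selected CPT probabilities at their own nodes are positive. ■

**Theorem 5.3.** *For all sufficiently large $d$, every BN satisfying (A) or (B) has cost at least $2^{n^{1/3-\varepsilon}}$.*

**Proof:** Let the cost be $K$, and fix an optimal junction tree. Put $t=\lceil8\ln(4P^d)\rceil$. Then $t=O(b)$, and $t\le s$ for large $d$.

Apply the first statement of Lemma 2.3 separately to the leaves of the $s$ data bits of each block, and delete all the resulting edges. At most $2tP^d$ edges are deleted. Each component holds at most $s/t$ data bits of any one block.

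Give the components to Alice and Bob independently and uniformly at random. For a fixed block, the squares of the numbers of its data bits in the components sum to at most $s^2/t$. By Hoeffding's inequality, Alice's share lies outside $[s/4,3s/4]$ with probability at most

$$2e^{-t/8}\le\frac1{2P^d}.$$

Hence there is an allocation in which her share of every block lies in this range. Fix one.

By Lemma 4.3, we can fix the seed of each block so that every set $g_\sigma^{-1}(j)$ contains a data bit of each player. Keep one bit from each such set. Choose a bit of Alice if $w_j$ belongs to a string $\alpha_a$, and a bit of Bob if it belongs to a string $\alpha'_a$. Set all other data bits to 0.

Under this restriction, computing $f$ is exactly the communication problem of Theorem 2.5 for the outer function $F^d$. For large $d$, we have $1/3+2^{-b/16}\le2/5$. Lemma 5.2 and Theorems 2.4 and 2.5 now give

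$$4tP^d\log K+2=\Omega\big(b\,RS(F)^d\big).$$

Using $t=O(b)$ and (2), we obtain

$$\log K=\Omega\big((RS(F)/P)^d\big)=\Omega\big(N^{1/3-\varepsilon/2}\big).$$

By (1), this is at least $n^{1/3-\varepsilon}$ for large $d$. ■

Theorems 4.4 and 5.3 together answer the question of Section 1 in the negative. We finish by stating the separation for the unmoralized treewidth used in [18].

**Corollary 5.4.** *The star $G_f$ embeds in a Boolean BN with polynomially many nodes, indegree at most two, and treewidth $O(\log n)$. Every functional or source-preserving embedding of $G_f$ in a Boolean BN of indegree at most two has treewidth $\Omega(n^{1/3-\varepsilon})$.*

**Proof:** Encode each $H_i$ from Theorem 4.4 in $O(\log n)$ bits. Generate these bits one at a time, conditioned on the bits of $H_{i-1}$ and the earlier bits of $H_i$. This gives a Boolean embedding of indegree $O(\log n)$.

To reduce the indegree of a node $v$, we use the construction of [18, Theorem 4.1] without sharing its tests. For each assignment to the parents, a path of functional nodes tests for that assignment. A chain of evaluation nodes, starting from 0, visits these tests in order. An evaluation node samples from the corresponding CPT row if its test succeeds, and copies its predecessor otherwise. Finally, $v$ copies the last evaluation node.

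In a viable configuration, all these added values are determined by $v$ and its original parents, so we again have an embedding. A path decomposition needs only the bits of two consecutive variables $H_i$ and $O(1)$ other nodes in each bag.

For the lower bound, take a tree decomposition of width $t$, and add the parents of each node to every bag that originally contains it. The result is a junction tree with table sizes at most $2^{3(t+1)}$. Theorem 5.3 applies. ■

In particular, every Boolean circuit of fan-in two for $f$, with one vertex per input, has treewidth $\Omega(n^{1/3-\varepsilon})$. Yet Claim 4.1 gives polynomial-size unambiguous ordered branching programs for both $f$ and $\neg f$, in the same variable order.

## 6 Directions for Future Work

For stars with embeddings of polynomial cost, our results place the worst-case exponent of $n$ in the logarithm of the restricted cost between $1/3$ and $2/3$. Its exact value remains open. It is also open whether the separation persists when only the joint distribution must be approximated in total variation distance, rather than every CPT row. Finally, Theorem 3.2 concerns a single star, and we do not claim that its construction is efficient. An algorithmic version for all networks of bounded unmoralized treewidth would be useful.
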